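# A Square-Root Gap for the Condition Numbers of Toeplitz Matrices with Continuous Zero-Free Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_n$ be the $n$-by-$n$ Toeplitz matrix generated by a $2\pi$-periodic continuous complex-valued function $f$ without zeros. Chan and Yeung proved that their circulant preconditioned conjugate gradient method takes $O(\alpha\log n+1)$ steps if $\kappa(A_n)=O(n^\alpha)$. We determine which exponents can occur. If $\alpha<1/2$, then in fact $\kappa(A_n)=O(1)$, whereas for every $\alpha\ge1/2$ some such $f$ has $\kappa(A_n)\asymp n^\alpha$. More precisely, for each nonzero winding number, a nondecreasing sequence $K_n\geq 1$ admits such an $f$ with $\kappa(A_n)=O(K_n)$ if and only if $\liminf \log K_n/\log n\ge1/2$. For $f$ in the Hölder class $C^s$, $s$ not an integer, the least positive exponent is $s+1/2$. In exact arithmetic, the worst-case number of steps is bounded for every continuous zero-free $f$ with $\kappa(A_n)=O(n^\alpha)$ exactly when $\alpha<1/2$.

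**Abbreviated Title.** A Gap for Toeplitz Condition Numbers.

**Key Words.** Toeplitz matrix, condition number, winding number, generating function, circulant preconditioner, reflection coefficient.

**AMS(MOS) Subject Classifications.** 15A12, 47B35, 65F10, 42C05

## 1 Introduction.

Let $\mathcal C_{2\pi}$ be the space of $2\pi$-periodic continuous complex-valued functions. A function $f\in\mathcal C_{2\pi}$ with Fourier coefficients $\hat f(k)$ generates the Toeplitz matrices $A_n=A_n[f]=(\hat f(j-k))_{j,k=0}^{n-1}$. Let $C_n$ be the circulant nearest to $A_n$ in the Frobenius norm [8], and put $G_n=C_n^{-1}A_n$. Chan and Yeung [7] solve $A_nx=b$ by applying the conjugate gradient method to

$$G_n^*G_nx=G_n^*C_n^{-1}b. \tag{1}$$

They prove that $O(\alpha\log n+1)$ steps suffice under two hypotheses:

(i) $f$ has no zeros;

(ii) the spectral condition number satisfies $\kappa(A_n)=O(n^\alpha)$.

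They also observe that neither hypothesis implies the other. We ask how far the first restricts the second: *which exponents $\alpha$ can occur when $f$ has no zeros?* The test functions of [7] give no hint. Two of them are well-conditioned and the other four have zeros, see §6.

Write $\mathcal Z_w$ for the set of $f\in\mathcal C_{2\pi}$ that have no zeros and have winding number $w$ about the origin. If $f\in\mathcal Z_0$, then $\kappa(A_n)=O(1)$, see Gohberg and Feldman [12]. If $w\ne0$, then exactly $|w|$ singular values of $A_n$ tend to zero, see Roch and Silbermann [18] and Böttcher [2]. The question is how slowly they can do so.

For banded matrices the decay is exponential, see Reichel and Trefethen [17]. Böttcher, Embree and Trefethen [3] found algebraic rates for a function with a jump. For continuous $f$, Böttcher and Grudsky [5] showed that the decay can be arbitrarily slow along a subsequence of orders $n$. Hence no rate holds for every $n$, and one might expect all exponents to be possible in (ii). The known quantitative results assume smoothness. The closest is a formula of Fisher, Hartwig, Böttcher and Silbermann, presented in Böttcher and Widom [6, Theorem 1.4] for $f\in C^s$ with $s>1/2$. When $|w|=1$, the restriction $\alpha\ge s+1/2$ can be read off from it. Its error term is $O(n^{-3s})$, and it has no counterpart for merely continuous $f$.

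The main aim of this paper is to show that continuity alone produces a gap, and to locate the gap exactly. Let $w\neq0$.

* For every $f\in\mathcal Z_w$, the $|w|$ smallest singular values of $A_n$ are $p$-summable over $n$ for all $p>2$. Thus (i) and (ii) with $\alpha<1/2$ force the winding number to be zero.
* For every $\alpha\ge1/2$ there is an $f\in\mathcal Z_w$ with $\kappa(A_n)\asymp n^\alpha$.
* For every sequence $\epsilon_n\to0$ there is an $f\in\mathcal Z_w$ with $\kappa(A_n)=O(n^{1/2-\epsilon_n})$.

The last statement and the case $\alpha=1/2$ are the delicate ones. For $f=e^{-i\theta}g$ with $g$ near 1, the smallest singular value of $A_n[f]$ is comparable to the $n$th reflection coefficient of the weight $g$. To first order in $g-1$ these coefficients are square summable, by Parseval's identity. For positive $g$ they are square summable by Szegő's theorem [21]. Both facts suggest that $\alpha=1/2$ is impossible. We construct continuous complex weights, arbitrarily close to 1, for which square summability fails.

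Our tools have the following sources. The recurrence in §3 is Baxter's [1], and its matrix form is standard in nonlinear Fourier analysis [22]. Oscillating data with a drifting frequency were used by Muscalu, Tao and Thiele [15] to disprove a multilinear endpoint estimate. The idea of changing the exponent $1/2$ by a non-real coupling comes from the asymptotics of Rybalko and Shepelsky [20] for the nonlocal nonlinear Schrödinger equation. Lemma 1 is a quasi-orthogonality estimate of the kind proved by Feischl [9] and Gantumur [10, 11], and [11] also argues by interpolation. We prove the versions that we need.

In §2 we prove the summability theorem. In §3 we construct generating functions with prescribed smallest singular values. The attainable exponents are found in §4, and §5 gives the consequence for the iteration (1). Examples and concluding remarks follow in §6 and §7.

## 2 The Smallest Singular Values of $A_n$.

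We write $z=e^{i\theta}$ and denote by $\|\cdot\|$ the norm of $L^2(d\theta/2\pi)$. Let $\mathcal P_n$ be the space of polynomials in $z$ of degree less than $n$. Let $P_n$ and $P$ be the orthogonal projections onto $\mathcal P_n$ and onto the Hardy space $H^2$, and put $Q=I-P$. Identifying $\mathbb C^n$ with $\mathcal P_n$, we have $A_n[f]x=P_n(fx)$.

Singular values are ordered increasingly, $\sigma_1\le\sigma_2\le\cdots$, and $\kappa=\infty$ for a singular matrix. The letter $c$ denotes positive constants that may change from line to line, and $a_n\asymp b_n$ means that $a_n=O(b_n)$ and $b_n=O(a_n)$. Since $\|A_n[f]\|_2\to\|f\|_\infty$, we have $\kappa(A_n[f])\asymp1/\sigma_1(A_n[f])$ for $f\neq 0$.

We begin with functions whose values lie in a sector. In that case $A_k[g]$ has positive definite real part and is therefore invertible.

**Lemma 1** *Let $g\in\mathcal C_{2\pi}$ have no zeros and satisfy $|\arg g|\le\gamma<\pi/2$. Let $0<1/p<1/2-\gamma/\pi$. For $b\in L^2$ put $y_0=0$ and $y_k=A_k[g]^{-1}P_kb$. Then for all $n\ge0$ and $x\in\mathcal P_n$,*

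$$\Big(\sum_{k\ge n}\|y_{k+1}-y_k\|^p\Big)^{1/p}\le c\,\|P(b-gx)\|, \tag{2}$$

*where $c$ depends only on $g$ and $p$.*

**Proof:** Replacing $b$ by $P(b-gx)$ changes $y_k$ into $y_k-x$ for $k\ge n$. So it suffices to bound the sum over all $k\geq 0$ when $\|b\|=1$.

Put $t=1-2/p$, so that $0<t<1$ and $\gamma/t<\pi/2$. For $0\le\operatorname{Re}\zeta\le1$ define

$$g_\zeta=|g|\exp(i\zeta t^{-1}\arg g),\qquad y_k(\zeta)=A_k[g_\zeta]^{-1}P_kb .$$

Then $g_t=g$ and $\operatorname{Re}g_\zeta\ge ce^{-2|\operatorname{Im}\zeta|}$. Hence $y_k(\zeta)$ is analytic and

$$\|y_k(\zeta)\|\le ce^{2|\operatorname{Im}\zeta|}. \tag{3}$$

If $\operatorname{Re}\zeta=0$, then $g_\zeta>0$. Since $g_\zeta(y_{k+1}(\zeta)-y_k(\zeta))$ is orthogonal to $\mathcal P_k$, the increments are mutually orthogonal with respect to the weight $g_\zeta$. Thus on this line

$$\sum_{k<N}\|y_{k+1}(\zeta)-y_k(\zeta)\|^2\le ce^{2|\operatorname{Im}\zeta|}\langle g_\zeta y_N(\zeta),y_N(\zeta)\rangle=ce^{2|\operatorname{Im}\zeta|}\langle b,y_N(\zeta)\rangle\le ce^{4|\operatorname{Im}\zeta|}. \tag{4}$$

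Let $1/p+1/p'=1$, and take nonzero $x_0,\dots,x_{N-1}\in L^2$ with $\sum\|x_k\|^{p'}=1$. The function

$$F(\zeta)=e^{(\zeta-t)^2}\sum_{k<N}\|x_k\|^{p'(\zeta-t)/2}\langle y_{k+1}(\zeta)-y_k(\zeta),x_k\rangle$$

is analytic and bounded in the strip. As $p'(1+t)/2=1$, the $k$th term of the sum has modulus at most $\|x_k\|^{p'(1+\operatorname{Re}\zeta)/2}\|y_{k+1}(\zeta)-y_k(\zeta)\|$. So $|F|\le c$ on $\operatorname{Re}\zeta=0$ by (4) and the Cauchy–Schwarz inequality, and $|F|\le c$ on $\operatorname{Re}\zeta=1$ by (3). The constant is independent of $N$ and of the $x_k$. The three lines theorem gives $|F(t)|\le c$, and (2) follows by duality. □

For non-integer $s>0$, let $C^s$ be the class of periodic functions whose derivative of order $\lfloor s\rfloor$ is Hölder continuous with exponent $s-\lfloor s\rfloor$. The next theorem converts Lemma 1 into a bound for singular values.

**Theorem 1** *Let $f\in\mathcal Z_w$ with $m=|w|\ge1$, and let $p>2$. Then*

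$$\sum_{n\ge m}\sigma_m(A_n[f])^p<\infty . \tag{5}$$

*If moreover $f\in C^s$, where $s>0$ is not an integer, then*

$$\Big(\sum_{n\ge N}\sigma_m(A_n[f])^p\Big)^{1/p}=O(N^{-s}). \tag{6}$$

**Proof:** Since $A_n[\bar f]=A_n[f]^*$, we may assume that $w=-m$. Choose $\gamma>0$ with $1/p<1/2-\gamma/\pi$. The function $z^mf$ has a continuous periodic argument, and we approximate it within $\gamma$ by a real trigonometric polynomial. The latter is the imaginary part of a polynomial $a(z)$. With $h=e^{a}$ we obtain

$$f=z^{-m}hg,\qquad |\arg g|\le\gamma .$$

For $b\in\mathcal P_m$ let $y_k$ be as in Lemma 1, and let $\Delta_k$ be the norm of the linear map $b\mapsto y_{k+1}-y_k$ on $\mathcal P_m$. Lemma 1, applied to $b=1,z,\dots,z^{m-1}$, shows that $(\Delta_k)\in\ell^p$. By Young's inequality, the sequence

$$e_n=\sum_{0\le k<n+m}2^{k-n}\Delta_k$$

is also in $\ell^p$.

Fix $n$, and put $y=y_{n+m}$ and $x=P_n(y/h)$. Since $1/h$ is entire, the moduli of its Taylor coefficients of index at least $L$ sum to at most $c2^{-L}$, for every integer $L$. The polynomial $y_{k+1}-y_k$ has degree at most $k$. Therefore

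$$\big\|(I-P_n)\big((y_{k+1}-y_k)/h\big)\big\|\le c\,2^{k-n}\Delta_k\|b\| .$$

Summing over $k<n+m$ gives

$$\|y/h-x\|\le c\,e_n\|b\|. \tag{7}$$

Now $P_{n+m}(gy)=b$ has degree less than $m$. Hence $P_n(fy/h)=P_n(z^{-m}gy)=0$, and (7) yields

$$\|A_n[f]x\|=\|P_n(f(x-y/h))\|\le c\,e_n\|b\| .$$

On the other hand, $\|y\|\ge\|b\|/\|g\|_\infty$ and $e_n\to0$. So (7) also gives $\|x\|\ge c\|b\|$ for large $n$. The vectors $x$ then fill an $m$-dimensional space, and the minimax principle gives $\sigma_m(A_n[f])\le ce_n$. This proves (5).

Suppose that $f\in C^s$. Write $g=g_-g_+$ with $g_+=\exp(P\log g)$ and $g_-=\exp(Q\log g)$. By Privalov's theorem [23], $1/g_+\in C^s$. For $b\in\mathcal P_m$, the function $y_\infty=P(b/g_-)/g_+$ lies in $H^2\cap C^s$ and satisfies $P(gy_\infty)=b$. By Jackson's theorem [23], $\|y_\infty-P_Ny_\infty\|=O(N^{-s})$. Taking $x=P_Ny_\infty$ in (2), we get

$$\Big(\sum_{k\ge N}\Delta_k^p\Big)^{1/p}=O(N^{-s}).$$

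For $n\ge N$, the terms of $e_n$ with $k<N/2$ sum to $O(2^{N/2-n})$. Young's inequality applied to the remaining terms gives (6). □

If $n$ is large and $\kappa(A_n)\le K$, then $\sigma_m(A_n)\ge\sigma_1(A_n)\ge c/K$. Thus (5) has the following consequence.

**Corollary 1** *Let $f\in\mathcal Z_w$ with $w\ne0$, and let $p>2$. There is a constant $c$ such that, for every $K\ge1$, at most $cK^p$ orders $n$ satisfy $\kappa(A_n[f])\le K$. In particular, if $\alpha<1/2$, then the orders with $\kappa(A_n[f])\le n^\alpha$ have density zero.*

## 3 Generating Functions from a Recurrence.

In this section we construct $f\in\mathcal Z_{-1}$ for which $\sigma_1(A_n[f])$ is known, up to a constant factor, for every $n$. Given complex numbers $\xi_k$ and $\eta_k$, $k\ge1$, define

$$M_k=\begin{bmatrix}1&\xi_kz^k\\ \eta_kz^{-k}&1\end{bmatrix},\qquad T_n=M_n\cdots M_1,\qquad \begin{bmatrix}\phi_n\\ \psi_n\end{bmatrix}=T_n\begin{bmatrix}1\\1\end{bmatrix}.$$

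By induction, $\phi_n$ and $\psi_n$ are polynomials of degree at most $n$ in $z$ and in $z^{-1}$ respectively. Both have constant term 1, and the coefficient of $z^n$ in $\phi_n$ is $\xi_n$.

It will be important that the following lemma requires convergence only in $L^1$.

**Lemma 2** *Suppose that $\sum|\xi_k\eta_k|<\infty$ and $\xi_k\eta_k\ne1$ for all $k$. Suppose also that $T_n$ converges in $L^1$ to a continuous matrix function $T$ with $\beta=\max_\theta\|T-I\|_2\le1/20$. Then there is an $f\in\mathcal Z_{-1}$ with $\|f-z^{-1}\|_\infty\le c\beta$ and*

$$\tfrac16|\xi_n|\le\sigma_1(A_n[f])\le\tfrac32|\xi_n|,\qquad n\ge1. \tag{8}$$

*It is given by $f=1/(z\phi\psi)$, where $\phi$ and $\psi$ are the limits of $\phi_n$ and $\psi_n$.*

**Proof:** We have $|\phi-1|,|\psi-1|\le\sqrt2\beta<1/10$. Hence $g=1/(\phi\psi)$ satisfies $|g-1|\le\min\{c\beta,1/2\}$, and $f=z^{-1}g\in\mathcal Z_{-1}$. The function $\phi$ has only nonnegative frequencies, and so has $1/\phi$ by the Neumann series. Likewise $1/\psi$ has only nonpositive frequencies.

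Fix $n$. By induction on $N>n$, the $(1,2)$ entry of $T_NT_n^{-1}=M_N\cdots M_{n+1}$ has its frequencies in $(n,N]$, and the $(2,2)$ entry has its frequencies in $(n-N,0]$. Let $t_{12}$ and $t_{22}$ be the corresponding entries of $TT_n^{-1}$. Then $t_{12}$ has only frequencies greater than $n$, and $t_{22}$ has only nonpositive ones. A subsequence of $T_N$ converges almost everywhere, so

$$\det(TT_n^{-1})=\pi_n\equiv\prod_{k>n}(1-\xi_k\eta_k)\ne0 .$$

The matrix $TT_n^{-1}$ maps $(\phi_n,\psi_n)^T$ to $(\phi,\psi)^T$. By Cramer's rule, $\pi_n\phi_n=t_{22}\phi-t_{12}\psi$, that is,

$$\pi_n\,g\phi_n=t_{22}/\psi-t_{12}/\phi .$$

The right-hand side has no frequencies in $[1,n]$. Hence $A_{n+1}[g]\phi_n$ is a constant polynomial $c_n$.

Since $\|A_{n+1}[g]-I\|_2\le1/2$, we have $c_n\ne0$ and

$$\tfrac12\|\phi_n\|^2\le\operatorname{Re}\langle A_{n+1}[g]\phi_n,\phi_n\rangle=\operatorname{Re}c_n\le\tfrac32\|\phi_n\| .$$

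Thus $1\le\|\phi_n\|\le3$. The matrix $A_n[f]$ is obtained from $A_{n+1}[g]$ by deleting the first row and the last column. So for $x\in\mathcal P_n$,

$$\|A_n[f]x\|=\min_{t\in\mathbb C}\|A_{n+1}[g](x-t\phi_n)\| .$$

This lies between $1/2$ and $3/2$ times the distance from $x$ to $\mathbb C\phi_n$. The minimum of that distance over unit vectors $x\in\mathcal P_n$ is $\|\phi_n-P_n\phi_n\|/\|\phi_n\|=|\xi_n|/\|\phi_n\|$, and (8) follows. □

If all $\eta_k$ vanish, then $T_n-I$ has the single nonzero entry $\sum_{k\le n}\xi_kz^k$. This case already gives the exponents above $1/2$.

**Lemma 3** *For $\alpha>1/2$ there are functions $f\in\mathcal Z_{-1}$, arbitrarily close to $z^{-1}$ in the supremum norm, with $\sigma_1(A_n[f])\asymp n^{-\alpha}$. They belong to $C^s$ for every non-integer $s$ with $0<s\le\alpha-1/2$.*

**Proof:** Let $\varsigma_k=\pm1$ be the Rudin–Shapiro signs, for which $\|\sum_{k\le N}\varsigma_kz^k\|_\infty\le c\sqrt N$, see [19]. Take $\eta_k=0$ and $\xi_k=\epsilon\varsigma_kk^{-\alpha}$. Summation by parts shows that $\sum\xi_kz^k$ converges uniformly and

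$$\Big\|\sum_{k\ge N}\xi_kz^k\Big\|_\infty\le c\epsilon N^{1/2-\alpha}. \tag{9}$$

So Lemma 2 applies for small $\epsilon>0$, with $\psi=1$ and $\phi=1+\sum\xi_kz^k$. The smoothness follows from (9) and Bernstein's inverse theorem [23]. □

With $\eta_k=0$, Parseval's identity forces $(\xi_k)\in\ell^2$. To go further, we let $\xi_kz^k$ resonate at an angle $\theta=\omega_k$ that drifts slowly to 0. We choose $\eta_k$ so that the passages before and after the resonance both damp its effect.

Let $1\ge\omega_1>\omega_2>\cdots$ tend to 0, and put $\mu_k=\omega_k-\omega_{k+1}$. We assume that for some constant $K$,

$$K^{-1}k^{-5/4}\le\mu_k\le Kk^{-1},\qquad |\log(\mu_{k+1}/\mu_k)|\le Kk^{-1},\qquad k\ge1. \tag{10}$$

In particular, $e^{-K}\le\mu_j/\mu_k\le e^K$ for $k\le j\le2k$. For $0<\epsilon\le1/2$ define

$$\rho_k=\min\{\epsilon,\omega_k\},\qquad \nu_k=\rho_k^2,\qquad \Omega_k=\omega_1+\cdots+\omega_{k-1},$$

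$$\xi_k=\rho_k\,\mu_k^{1/2-\nu_k}e^{-i\Omega_k},\qquad \eta_k=i\rho_k\,\mu_k^{1/2+\nu_k}e^{i\Omega_k}. \tag{11}$$

Note that $\xi_k\eta_k=i\nu_k\mu_k$ and $\nu_k\le1/4$. In the rest of this section all constants depend only on $K$, and not on $k$, $\theta$ or $\epsilon$.

We measure the distance from resonance by

$$q_k=e^{i(\theta-\omega_k)},\qquad \delta_k=(|1-q_k|^2+\mu_k)^{1/2}\le\sqrt5,\qquad X_k=\delta_k/\sqrt{\mu_k}\ge1 .$$

With $\ell_k=k^{-1}\log(k+1)$, all our errors will be bounded by

$$r_k=\sqrt{\mu_k}\,X_k^{-3/2}+\ell_kX_k^{-1/2}+\mu_k\delta_k^{-1/2}. \tag{12}$$

We first show that these errors are summable uniformly in $\theta$.

**Lemma 4** *For all $\theta$, we have $\sum_{k\ge1}r_k\le c$.*

**Proof:** Let $|\theta|\le\pi$. Then $|\theta-\omega_k|\le\pi+1$, and so

$$\delta_k\ge c\,(|\theta-\omega_k|+\sqrt{\mu_k}). \tag{13}$$

In particular, $\delta_k\ge c|\theta-\omega|$ for $\omega\in[\omega_{k+1},\omega_k]$. The third terms in (12) therefore sum to at most $c\int_0^1|\theta-\omega|^{-1/2}d\omega\le c$.

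For the other terms, consider a block $N\le k<2N$, where $N$ is a power of 2. Put $h=\sqrt{\mu_N}$, so that $h\le1$ and $Nh\ge cN^{3/8}$. Let $k_*$ minimize $|\theta-\omega_k|$ over the block. Then

$$|\theta-\omega_k|\ge\tfrac12|\omega_k-\omega_{k_*}|\ge c\,|k-k_*|h^2,$$

and (13) gives $X_k\ge c(1+|k-k_*|h)$. Summing over the block, we get

$$\sum\sqrt{\mu_k}X_k^{-3/2}\le c,\qquad \sum\ell_kX_k^{-1/2}\le c\,\frac{\log 2N}{N}\big(1+\sqrt{N/h}\big)\le cN^{-3/16}\log2N .$$

The second bound is summable over the blocks.

We improve the first bound when $N\ge2$ and $\theta\notin[\omega_{4N},\omega_{N/2}]$, which excludes at most five blocks. In this case $|\theta-\omega_k|\ge cNh^2$ throughout the block, so $X_k\ge cNh$. The first sum is then at most $c(Nh)^{-1/2}\le cN^{-3/16}$, which is also summable. □

Next we remove the oscillation from $M_k$ by a change of variables, as in the asymptotic integration method of Harris and Lutz [14]. Here one formula works both at and away from the resonance. Put

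$$u_k=\xi_kz^k,\qquad v_k=\eta_kz^{-k},\qquad \chi_k=(1-\bar q_k)/\delta_k^2,\qquad d_k=\delta_k^{\nu_k},$$

and $D_k=\operatorname{diag}(d_k^{-1},d_k)$. Define

$$S_k=\begin{bmatrix}1&-u_k\chi_k\\-v_k\bar\chi_k&1\end{bmatrix}D_k=D_kW_k,\qquad W_k=\begin{bmatrix}1&-d_k^2u_k\chi_k\\-d_k^{-2}v_k\bar\chi_k&1\end{bmatrix}.$$

From (11) and the definitions,

$$d_k^2|u_k|=\rho_k\sqrt{\mu_k}X_k^{2\nu_k},\qquad d_k^{-2}|v_k|=\rho_k\sqrt{\mu_k}X_k^{-2\nu_k},\qquad |\chi_k|\le\frac1{\sqrt{\mu_k}X_k}. \tag{14}$$

Hence $\|W_k-I\|_2\le\rho_k\le1/2$, and $S_k$ is invertible.

**Lemma 5** *We have $S_{k+1}^{-1}M_kS_k=I+R_k$ with $\|R_k\|_2\le c\rho_kr_k$.*

**Proof:** We first record how each quantity changes from $k$ to $k+1$. Since $\omega_{k+1}\ge\mu_{k+1}+\cdots+\mu_{2k}\ge ck\mu_k$, we have

$$1\le\rho_k/\rho_{k+1}\le\omega_k/\omega_{k+1}\le1+c/k .$$

Also $0\le\nu_k-\nu_{k+1}\le2\rho_k\mu_k$ and $\mu_k|\log\mu_k|\le c\ell_k$. Thus by (10) and (11),

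$$u_{k+1}=q_ku_k(1+O(\ell_k)),\qquad v_{k+1}=\bar q_kv_k(1+O(\ell_k)). \tag{15}$$

Next, $|q_{k+1}-q_k|\le\mu_k$ and $|\sqrt{\mu_{k+1}}-\sqrt{\mu_k}|\le c\sqrt{\mu_k}/k\le c\mu_k$. Hence $|\delta_{k+1}-\delta_k|\le c\mu_k$. As $\mu_k\le c\min\{\delta_k,\delta_{k+1}\}$, the ratio $\delta_{k+1}/\delta_k$ is bounded above and below. It follows that

$$|\chi_{k+1}-\chi_k|\le c\mu_k/\delta_k^2=cX_k^{-2}. \tag{16}$$

From $|1-q_k|^2=2-2\cos(\theta-\omega_k)$ and (10) we obtain

$$\delta_{k+1}^2-\delta_k^2=2\mu_k\sin(\theta-\omega_k)+O(\mu_k/k).$$

We have $\operatorname{Im}\chi_k=\sin(\theta-\omega_k)/\delta_k^2$ and $|\mu_k\chi_k|^2\le\mu_kX_k^{-2}\le ck^{-1}X_k^{-2}$. Therefore

$$\log(\delta_{k+1}/\delta_k)=\mu_k\operatorname{Im}\chi_k+O(k^{-1}X_k^{-2}).$$

Put $\lambda_k=d_{k+1}/d_k$ and $\tau_k=\nu_k\mu_k\operatorname{Im}\chi_k$. Then

$$\log\lambda_k=(\nu_{k+1}-\nu_k)\log\delta_{k+1}+\nu_k\log(\delta_{k+1}/\delta_k).$$

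We may bound $|\log\delta_{k+1}|$ either by $c\delta_k^{-1/2}$ or by $c\log(k+1)$. This gives the two estimates

$$\log\lambda_k=\tau_k+O(\rho_kr_k),\qquad \log\lambda_k=O(\ell_k+\sqrt{\mu_k}/X_k). \tag{17}$$

Using $u_kv_k=i\nu_k\mu_k$, we now compute

$$V_k\equiv D_{k+1}^{-1}M_kS_k=\begin{bmatrix}\lambda_k(1-i\nu_k\mu_k\bar\chi_k)&\lambda_kd_k^2u_k(1-\chi_k)\\ \lambda_k^{-1}d_k^{-2}v_k(1-\bar\chi_k)&\lambda_k^{-1}(1-i\nu_k\mu_k\chi_k)\end{bmatrix}.$$

Since $S_{k+1}^{-1}M_kS_k=W_{k+1}^{-1}V_k$ and $\|W_{k+1}^{-1}\|_2\le2$, it suffices to show that $V_k-W_{k+1}=O(\rho_kr_k)$.

Consider the diagonal entries. We have $\mu_k\le cr_k$, $r_k\le3$ and $\tau_k^2\le\nu_k^2\mu_k=O(\rho_kr_k)$. So (17) gives $\lambda_k^{\pm1}=1\pm\tau_k+O(\rho_kr_k)$. Moreover, $0\le\operatorname{Re}\chi_k\le1/2$, whence

$$1-i\nu_k\mu_k\bar\chi_k=1-\tau_k+O(\rho_kr_k),\qquad 1-i\nu_k\mu_k\chi_k=1+\tau_k+O(\rho_kr_k).$$

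The terms $\pm\tau_k$ cancel in the products, and both diagonal entries of $V_k$ are $1+O(\rho_kr_k)$.

For the other entries we use the identity $1-\chi_k=X_k^{-2}-q_k\chi_k$. By (15), the $(1,2)$ entry of $V_k-W_{k+1}$ equals

$$\lambda_kd_k^2u_k\Big\{X_k^{-2}+q_k\big(\lambda_k(1+O(\ell_k))\chi_{k+1}-\chi_k\big)\Big\}.$$

By (14), (16) and the second estimate in (17), the expression in braces is

$$O\big(X_k^{-2}+\ell_k\mu_k^{-1/2}X_k^{-1}\big).$$

By (14), the factor in front of it is $O(\rho_k\sqrt{\mu_k}X_k^{1/2})$. The product is $O(\rho_kr_k)$. The $(2,1)$ entry is estimated in the same way, with $\lambda_k,d_k,u_k,q_k,\chi_k$ replaced by $\lambda_k^{-1},d_k^{-1},v_k,\bar q_k,\bar\chi_k$. □

We can now produce the generating functions.

**Theorem 2** *Let $(\omega_k)$ decrease strictly to 0, with $\omega_1\le1$, and let its differences $\mu_k$ satisfy (10). Then there are functions $f\in\mathcal Z_{-1}$, arbitrarily close to $z^{-1}$ in the supremum norm, such that*

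$$\sigma_1(A_n[f])\asymp\omega_n\,\mu_n^{1/2-\omega_n^2}. \tag{18}$$

**Proof:** Define $\xi_k$ and $\eta_k$ by (11). By Lemma 5,

$$T_n=S_{n+1}(I+R_n)\cdots(I+R_1)S_1^{-1}.$$

Each $R_k$ is continuous in $\theta$. By Lemma 4, $\sum_{k\ge n}\|R_k\|_2\le c\rho_n$ uniformly in $\theta$, and $\rho_n\to0$. So the product of the factors $I+R_k$ converges uniformly to a continuous matrix function $\Pi=I+O(\epsilon)$.

Since $\nu_k\le1/4$ and $\delta_k\le\sqrt5$, we have $|d_k^{\pm1}-1|\le c\nu_k\delta_k^{-1/2}$. By (13), the integrals of $\delta_k^{-1/2}$ over $[-\pi,\pi]$ are bounded. Together with $\|W_k-I\|_2\le\rho_k$, this shows that $S_k\to I$ in $L^1$. Also $S_1=I+O(\epsilon)$ uniformly, because $\delta_1\ge K^{-1/2}$.

Thus $T_n$ converges in $L^1$ to the continuous function $T=\Pi S_1^{-1}=I+O(\epsilon)$. The numbers $\xi_k\eta_k=i\nu_k\mu_k$ are absolutely summable and different from 1. Hence Lemma 2 applies for small $\epsilon$. As $\rho_n=\omega_n$ for large $n$, (18) follows from (8) and (11). □

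## 4 The Attainable Exponents.

We first make two choices of $(\omega_k)$ in Theorem 2.

**Lemma 6** *There is an $f\in\mathcal Z_{-1}$ with $\kappa(A_n[f])\asymp n^{1/2}$. For every sequence $\epsilon_n\to0$, there is an $f\in\mathcal Z_{-1}$ with $\kappa(A_n[f])=O(n^{1/2-\epsilon_n})$. In both cases $f$ can be taken arbitrarily close to $z^{-1}$.*

**Proof:** For the first claim, let $L=\log x$ and

$$\omega(x)=\Big(\frac{5\log L-3\log\log L}{4L}\Big)^{1/2}.$$

As $x\to\infty$, we have $-\omega'(x)\sim\omega(x)/(2xL)$ and $\omega''(x)=O(|\omega'(x)|/x)$. So for a large fixed $k_0$, the sequence $\omega_k=\omega(k+k_0)$ satisfies the hypotheses of Theorem 2. With $L=\log(n+k_0)$ we have $\mu_n\asymp\omega_n/(nL)$ and $\log(1/\mu_n)=L+O(\log L)$. Hence

$$\omega_n\mu_n^{1/2}\asymp n^{-1/2}L^{-5/4}(\log L)^{3/4},\qquad \mu_n^{-\omega_n^2}\asymp L^{5/4}(\log L)^{-3/4}.$$

By (18), $\sigma_1(A_n[f])\asymp n^{-1/2}$.

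For the second claim, choose $2\le n_1<n_2<\cdots$ such that $2|\epsilon_k|\le4^{-j-2}$ for $k\ge n_j$. Put $\beta_j=1/\log_2n_{j+1}\in(0,1]$ and

$$\omega_k=\tfrac12(\log(k+2))^{-1/4}+\sum_{j\ge1}2^{-j-1}k^{-\beta_j}.$$

This sequence decreases strictly to 0, and $\omega_1\le1$. For each summand, the ratio of two consecutive differences is $e^{O(1/k)}$, uniformly in $j$. The same is therefore true of the sum. Moreover,

$$c\,k^{-1}(\log(k+2))^{-5/4}\le\mu_k\le c\,k^{-1},$$

so (10) holds. If $n_j\le k<n_{j+1}$, then $\omega_k\ge2^{-j-2}$, and hence $\omega_k^2/2\ge\epsilon_k$. Also $\omega_k^2\ge\frac14(\log(k+2))^{-1/2}$. Thus for large $n$,

$$\mu_n^{-\omega_n^2}\ge c\,n^{\omega_n^2}\ge c\,n^{\epsilon_n}e^{\sqrt{\log n}/8},\qquad \omega_n\mu_n^{1/2}\ge c\,n^{-1/2}(\log n)^{-7/8}.$$

By (18), $\sigma_1(A_n[f])\ge cn^{-1/2+\epsilon_n}$ for large $n$. □

The following is our main result.

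**Theorem 3** *Let $w$ be a nonzero integer.*

(a) *There is an $f\in\mathcal Z_w$ with $\kappa(A_n[f])=O(n^\alpha)$ if and only if $\alpha\ge1/2$. In that case there is one with $\kappa(A_n[f])\asymp n^\alpha$.*

(b) *Let $K_n\ge1$ be nondecreasing. There is an $f\in\mathcal Z_w$ with $\kappa(A_n[f])=O(K_n)$ if and only if*

$$\liminf_{n\to\infty}\frac{\log K_n}{\log n}\ge\frac12. \tag{19}$$

(c) *Let $s>0$ be a non-integer. There is an $f\in\mathcal Z_w\cap C^s$ with $\kappa(A_n[f])=O(n^\alpha)$ if and only if $\alpha\ge s+1/2$. In that case there is one with $\kappa(A_n[f])\asymp n^\alpha$.*

*In each part, $f$ can be chosen arbitrarily close to $e^{iw\theta}$ in the supremum norm.*

**Proof:** Suppose that $\kappa(A_k[f])\le cK_k$ for $k\ge k_0$. Then at least $n-k_0$ orders have condition number at most $cK_n$. By Corollary 1, $n=O(K_n^p)$ for every $p>2$. This proves necessity in (b), and hence in (a).

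In (c), the bound $\kappa(A_n[f])=O(n^\alpha)$ gives $\sigma_{|w|}(A_n[f])\ge cn^{-\alpha}$ for large $n$. Keeping the terms $N\le n<2N$ in (6), we get $N^{1/p-\alpha}=O(N^{-s})$. Letting $p\to2$ gives $\alpha\ge s+1/2$.

For $w=-1$, sufficiency in (a) and (c) is contained in Lemmas 3 and 6. If (19) holds, there is a positive decreasing sequence $\epsilon_n\to0$ with $n^{1/2-\epsilon_n}\le K_n$ for large $n$. Lemma 6 then gives (b).

For $w=-m$, replace $f(\theta)$ by $f(m\theta)$. After a permutation, the new matrix of order $n$ is a direct sum of matrices $A_{n'}[f]$ with $n'=\lfloor n/m\rfloor$ or $n'=\lceil n/m\rceil$. This preserves the estimates in (a) and (c). It also preserves the estimate in (b), since $K_{n'}\le K_n$. Complex conjugation gives $w=m$. □

Since $\kappa(A_n[f])=O(1)$ for $f\in\mathcal Z_0$, we obtain the gap.

**Corollary 2** *Let $f\in\mathcal C_{2\pi}$ have no zeros. If $\kappa(A_n[f])=O(n^\alpha)$ for some $\alpha<1/2$, then $\kappa(A_n[f])=O(1)$. The set of $\alpha$ for which some zero-free $f\in\mathcal C_{2\pi}$ has $\kappa(A_n[f])\asymp n^\alpha$ is $\{0\}\cup[1/2,\infty)$.*

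## 5 Convergence Rate.

We now return to the iteration (1), performed in exact arithmetic. Fix a tolerance $0<\tau<1$. Let $j_n$ be the least $j$ such that the iterates satisfy

$$\|G_n(x-x_j)\|_2\le\tau\|G_n(x-x_0)\|_2$$

for all $b$ and $x_0$. This is the error measure used in [7]. By Corollary 2, the logarithm in the bound of [7] can be dropped for $\alpha<1/2$. We show that this range cannot be enlarged.

We use two known results. The first is Greenbaum's theorem [13]: the worst-case error ratio after $j$ steps equals the minimum, over polynomials $p$ of degree at most $j$ with $p(0)=1$, of the maximum of $|p|$ on the spectrum of $G_n^*G_n$. The second is [7, Lemma 3]: $\|C_n[f]\|_2\le2\|f\|_\infty$, and $\|C_n[f]^{-1}\|_2=O(1)$ when $f$ has no zeros.

**Theorem 4** *Let $f\in\mathcal Z_w$ and $\kappa(A_n[f])=O(n^\alpha)$, where $\alpha\ge0$. If $w=0$, then $j_n=O(1)$. If $w\ne0$, then $j_n\to\infty$. Consequently, $j_n=O(1)$ for all $f$ satisfying* (i) *and* (ii) *if and only if $\alpha<1/2$.*

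**Proof:** If $w=0$, then $\kappa(A_n)=O(1)$ and the bound of [7] applies with exponent 0. Let $w\ne0$, and suppose that $j_n\le j$ for infinitely many $n$. Put $H_n=G_nG_n^*$, which has the same spectrum as $G_n^*G_n$. For these $n$ there are polynomials $p_n$ of degree at most $j$ with $p_n(0)=1$ and $\|p_n(H_n)\|_2\le\tau$.

The smallest eigenvalue of $H_n$ tends to 0 by Theorem 1. Since $\tau<1$, the largest coefficient of $p_n$ must tend to infinity in modulus. Divide $p_n$ by this coefficient and pass to a subsequence. As the $H_n$ are uniformly bounded, we obtain a polynomial $p\ne0$ with $\|p(H_n)\|_2\to0$ along the subsequence.

Relabel the indices $0,\dots,n-1$ by their representatives modulo $n$ in $(-n/2,n/2]$. Then $n$-by-$n$ matrices act on the span of the corresponding powers of $z$, and we extend them by zero to $L^2$. In this sense we have the strong limits

$$C_n\to f,\qquad A_n\to B\equiv PfP+QfQ,$$

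where $f$ denotes the operator of multiplication by $f$. For trigonometric polynomials this is seen from the entries. The general case follows by uniform approximation and the bounds on $\|A_n\|_2$ and $\|C_n\|_2$. The same argument applies to the adjoints, which are generated by $\bar f$. Since the inverses $C_n^{-1}$ are uniformly bounded, $H_n$ converges strongly to $H=f^{-1}BB^*\bar f^{-1}$. Hence $p(H)=0$.

The operator $f-B=PfQ+QfP$ is compact because $f$ is continuous. So $H-I$ is compact and self-adjoint with finite spectrum, and therefore has finite rank. Thus $BB^*-|f|^2$ has finite rank. Its two diagonal blocks are

$$-(PfQ)(PfQ)^*\qquad\text{and}\qquad-(QfP)(QfP)^* .$$

Hence both Hankel operators $PfQ$ and $QfP$ have finite rank. By Kronecker's theorem [16], $f$ is a rational function of $z$. Being continuous on the circle, it lies in $C^s$ for every $s$. This contradicts Theorem 3(c), so $j_n\to\infty$.

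The last assertion now follows from Theorem 3(a). □

## 6 Examples.

We first check the remark in §1 about the six test functions in [7, §5]. The first two are reported there to be well-conditioned, and the last two vanish at $\theta=0$. With $u=\sum_{k\ge1}(k+1)^{-1.1}z^k$, the remaining two are

$$(1+i)(u+\bar u)\qquad\text{and}\qquad u+i\bar u=2e^{i\pi/4}\operatorname{Re}(e^{-i\pi/4}u).$$

Each is a constant multiple of a continuous real function with mean zero, and so has zeros. The following examples show that three features of Corollary 2 are essential.

(a) *The absence of zeros.* The function $|\theta|^\alpha$ on $[-\pi,\pi]$ gives $\kappa(A_n)\asymp n^\alpha$ for every $\alpha>0$, see [4].

(b) *A bound for all large $n$.* In Lemma 2 take $\eta_k=0$, $\xi_{n_j}=2^{-j}/20$ for $j\ge1$, and all other $\xi_k=0$. Then $\kappa(A_{n_j})\asymp2^j$, however fast $n_j$ increases. This is the phenomenon found in [5].

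(c) *Scalar generating functions.* For $2$-by-$2$ blocks every exponent $\alpha>0$ occurs, even in the Hermitian case. Let

$$v=1+\epsilon\sum_{k\ge1}\varsigma_kk^{-(1+\alpha)/2}z^k,\qquad h=\bar z\bar v/v,\qquad u=Qh,\qquad F=\begin{bmatrix}1&u\\ \bar u&|u|^2-1\end{bmatrix},$$

with $\epsilon>0$ small. As in Lemma 3, $v$ is Hölder continuous and close to 1. So $F$ is continuous by Privalov's theorem, and $\det F=-1$.

Order the unknowns by components. The matrix $A_n[F]$ then has leading block $I$, with Schur complement $-Y_n$, where $Y_n=I+A_n[u]^*A_n[u]-A_n[|u|^2]$. For $x\in\mathcal P_n$,

$$\langle Y_nx,x\rangle=\|x\|^2-\|(I-P_n)(ux)\|^2=\|x\|^2-\|Q(hx)\|^2=\|P(hx)\|^2 .$$

Since $h\in\mathcal Z_{-1}$, the operator $x\mapsto P(hx)$ on $H^2$ is onto and has a one-dimensional kernel [12]. The kernel is spanned by $v$, because $hv=\bar z\bar v$. Hence $\|P(hx)\|$ is comparable to the distance from $x$ to $\mathbb Cv$, and

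$$\sigma_1(Y_n)\asymp\|v-P_nv\|^2\asymp n^{-\alpha}.$$

The triangular factors in the block elimination and their inverses are uniformly bounded. Therefore $\kappa(A_n[F])\asymp n^\alpha$.

## 7 Concluding Remarks

For scalar continuous generating functions without zeros, the hypothesis $\kappa(A_n)=O(n^\alpha)$ of [7] has two regimes. For $\alpha<1/2$ it says only that the winding number is zero, and the system is solved to a fixed tolerance in $O(n\log n)$ operations. For $\alpha\ge1/2$ it admits every winding number, and the worst-case number of steps can tend to infinity. The examples can be taken arbitrarily close to $e^{i\theta}$, the function that [7] uses to show that $A_n$ may be singular for all $n$.

The numbers $\xi_n$ of §3 are reflection coefficients of the complex weight $g=zf$. Lemma 6 therefore shows that Szegő's square summability theorem does not extend from positive weights to continuous complex weights, however close to 1 they are. Theorem 1 shows what survives for such weights, namely summability of every power $p>2$.

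Theorem 3(b) concerns nondecreasing bounds. We do not know whether every sequence that lies in $\ell^p$ for all $p>2$ is $O(\sigma_1(A_n[f]))$ for some $f\in\mathcal Z_{-1}$.
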